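# Gaussian Approximation for Embedded Persistence Diagrams: Sharp Exponents near Effective Rank One

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests and confidence balls for the mean of embedded persistence diagrams can be calibrated by a weighted chi-square law. In reported applications the embedded covariance is almost of rank one, a regime in which classical Berry–Esseen bounds for balls degenerate. We determine the worst-case Kolmogorov error, up to logarithmic factors, when only the largest eigenvalue is bounded below. For $m$ diagrams with at most $n$ points, the error is $m^{-1/2}$ for additive Lipschitz embeddings such as PLACE and PALACE. For a multiscale Mitra–Virk embedding and $n\ge4$, it is $m^{-1/4-1/n}$, and the loss is caused by features near the diagonal. It is $m^{-1/4-1/(2n)}$ over all bottleneck-Lipschitz embeddings when $n\ge2$, and $m^{-1/4}$ over all bounded embeddings. Each rate is attained with effective rank arbitrarily close to one. The upper bounds follow from a Berry–Esseen inequality for centered balls in Hilbert space that requires only one nonzero eigenvalue. The slow rates are confined to low quantiles. At every fixed level, plug-in confidence balls and two-sample tests have calibration error $m^{-1/2}$, up to logarithms, for all bounded embeddings.

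## 1 Introduction

A persistence diagram lists the birth and death values of the topological features of a data object. Diagrams cannot be averaged directly, so populations of diagrams are often compared after a map $\Psi$ into a Hilbert space. Bagchi, Majhi, Mitra and Virk (2026) develop this approach for landmark embeddings. They treat the additive maps PLACE and PALACE (Majhi et al., 2026a,b), which sum a response over the points of a diagram, and the whole-diagram map of Mitra and Virk (2024).

Let $X_1,\ldots,X_m$ be independent diagrams with a common law, and let $\theta$ and $\Sigma$ be the mean and covariance of $\Psi(X_1)$. Gaussian calibration rests on the limit

$$
m\|\overline\Psi_m-\theta\|^2\ \rightsquigarrow\ \sum_{j\ge1}\lambda_jZ_j^2,
$$

where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma$ and the $Z_j$ are independent standard normal variables. Bagchi et al. bound the error after a fixed finite-dimensional projection, with a constant involving the inverse projected covariance. Their coverage theorem is pointwise in the population.

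Their experiments lie in a regime where such constants can be very large. The effective rank $r(\Sigma)=\operatorname{tr}\Sigma/\lambda_1$ is between $1.01$ and $1.06$ in their central limit simulations, and at most $1.5$ in their neuroimaging data. The approximation is nevertheless accurate in the simulations, which they attribute to the limit being nearly one-dimensional. We ask whether an effective rank near one guarantees a fast approximation, and whether the answer depends on the embedding.

It gives no such guarantee. The $\chi^2_1$ density is unbounded, so a perturbation of size $m^{-1/2}$ can move probability of order $m^{-1/4}$. Many weak directions can together produce such a perturbation, and the geometry of $\Psi$ limits how many there can be. Table 1 gives the resulting exponents.

| Embeddings of diagrams with at most $n$ points | Exponent $\gamma$ |
|---|---|
| (A) Additive and Lipschitz, including PLACE and PALACE | $1/2$ |
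| (C) Lipschitz with a near-linear lower-distortion certificate, including the Mitra–Virk map (2.1) | $\min\{1/2,\ 1/4+1/n\}$ |
| (S) Lipschitz for the bottleneck distance | $\min\{1/2,\ 1/4+1/(2n)\}$ |
| (B) Bounded | $1/4$ |

*Table 1. With $\lambda_1$ bounded below, the worst-case Kolmogorov error is $m^{-\gamma}$ up to logarithmic factors.*

Additivity and lower distortion play no part in the central limit theorem, but they determine its uniform rate. We also show that the differences in Table 1 disappear at every fixed confidence level. This yields a coverage bound that is uniform in the population.

**Related work.** The classical $m^{-1/2}$ bound for balls in Hilbert space involves the six largest eigenvalues (Zalesskii et al., 1991). Under third-moment conditions, fewer eigenvalues give slower rates for shifted balls (Senatov, 1998). Naumov et al. (2026) review this subject and prove bounds in terms of effective dimension. Fang and Koike (2020, Theorem 3.2) allow singular covariances for centered balls. Their rate is $m^{-1/8}$, with a constant that diverges as $\Sigma$ approaches rank one. Chakraborty and Das (2026) obtain bootstrap rates under a lower bound on the second eigenvalue. The inequalities of Bentkus (2003), Ling (2026) and Zhilova (2026) use moments of standardized summands, which boundedness does not control.

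For quadratic statistics with one nonzero eigenvalue, Yanushkevichiene (2012) proves the rate $m^{-1/12}$ under moment conditions. Huang and Orbanz (2024), building on Senatov, attain that rate with heavy-tailed summands. We assume bounded summands, as holds for every continuous embedding of the diagram space used here. We are not aware of an earlier determination of the exponents in Table 1.

Several ingredients are borrowed. We use Lindeberg's replacement method with smoothing by the Gaussian summands already inserted, as in Bolthausen (1982), Bentkus (2003) and Zhai (2018). Our division of the spectrum resembles the critical index of Servedio (2007). The lower bounds combine the singularity of the $\chi_1^2$ density, exploited by Senatov and by Huang and Orbanz, with fluctuating summand norms, as in Fang and Koike (2020, Proposition 3.1).

**Organization of the paper.** Section 2 defines the embedding classes. Section 3 states the Hilbert-space inequality, and Section 4 gives the exponents and their sharpness. Section 5 treats confidence balls and tests, and Section 6 concludes. Proofs are in the appendices.

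## 2 Diagrams and Embedding Classes

### 2.1 Bottleneck geometry

Let $\mathbb H_L=\{(b,d)\in[0,L]^2:b<d\}$, and let $\mathcal D_n$ consist of the multisets of at most $n$ points of $\mathbb H_L$. The *height* of $(b,d)$ is $(d-b)/2$. In a partial matching of two diagrams, a matched pair costs its $\ell_\infty$ distance and an unmatched point costs its height. The bottleneck distance $d_B$ is the minimum over partial matchings of the largest cost.

**Definition 2.1 (Embedding classes).** Let $\Psi$ be a Borel map from $\mathcal D_n$ to a separable real Hilbert space $\mathcal H$.

- **(B) Bounded.** The image of $\Psi$ has diameter at most $B$.
- **(S) Stable.** $\|\Psi(D)-\Psi(E)\|\le M\,d_B(D,E)$ for all $D,E$.
- **(C) Certified.** Condition (S) holds, and for some $c_0>0$ and $a\ge0$,
$$
\|\Psi(D)-\Psi(E)\|\ge\frac{c_0Mt}{\log^a(eL/t)}\qquad\text{whenever }t=d_B(D,E)>0.
$$
- **(A) Additive.** $\Psi(D)=\sum_{x\in D}\varphi(x)$, where $\varphi$ is $L_\nu$-Lipschitz on $(\mathcal D_1,d_B)$ and vanishes at the empty diagram.

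Condition (A) is the additive interface of Bagchi et al. By their Proposition 3.1, it implies (S) with $M=nL_\nu$. Condition (S) implies (B), and under (S) we always take $B=ML$.

### 2.2 The Mitra–Virk map

For $R>0$, the landmark points at scale $R$ are $(iR,jR)$ with $i\ge1$ odd, $j$ even and $j\ge i+3$. For every diagram $p$ of at most $n$ landmark points, including the empty one, set

$$
\varphi_{R,p}(D)=\left[3R/2-d_B(p,D)\right]_+ .
$$

Mitra and Virk (2024, Lemmas 3.17 and 3.18) prove that $\varphi_R=(\varphi_{R,p})_p$ is $2^{n+1/2}$-Lipschitz, and that $\|\varphi_R(D)-\varphi_R(E)\|\ge\sqrt2R/8$ when $d_B(D,E)\ge3R$. We use the following instance of their Theorem 4.3(2):

$$
\Psi^{\rm MV}=\left(2^{-n-1/2}w_k\,\varphi_{R_k}\right)_{k\ge1},\qquad R_k=4^{-k}L,\qquad w_k=\frac{\sqrt6}{\pi k}. \tag{2.1}
$$

It satisfies (C) with $M=a=1$ and $c_0=c_0(n)$, as one sees from the first scale with $3R_k\le t$.

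Throughout, $m\ge2$, and $x\lesssim y$ means $x\le C(\log m)^Cy$. The constant $C$ is universal unless stated otherwise.

## 3 Gaussian Approximation with One Eigenvalue

The following assumption includes identically distributed summands. The extra generality is used for two samples of unequal size.

**Assumption 3.1 (Bounded summands with comparable covariances).** The vectors $U_1,\ldots,U_m\in\mathcal H$ are independent and centered, with $\|U_i\|\le B$. Their covariances $\Sigma_i$ have average $\Sigma\ne0$ and satisfy $\Sigma/2\le\Sigma_i\le2\Sigma$.

Put $S=m^{-1/2}\sum_iU_i$, let $G\sim\mathcal N(0,\Sigma)$, and define

$$
F_m(t)=\Pr(\|S\|^2\le t),\qquad F(t)=\Pr(\|G\|^2\le t),\qquad \delta_m=\sup_t|F_m(t)-F(t)|.
$$

Let $e_j$ be orthonormal eigenvectors for the $\lambda_j$, and write $y'=y-\langle y,e_1\rangle e_1$. Two numbers describe the variation outside the leading direction:

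$$
\Lambda^2=\sum_{j\ge2}\lambda_j^2,\qquad v^2=\max_i\mathbb E\|U_i'\|^4.
$$

**Theorem 3.1 (Berry–Esseen bound for centered balls).** *Under Assumption 3.1,*

$$
\delta_m\lesssim\frac1{\sqrt{\lambda_1}}\left(\frac B{\sqrt m}+\mathcal R_m\right),\qquad
\mathcal R_m=\min\left\{\frac{\sqrt v}{m^{1/4}},\ \frac v{\sqrt{m\Lambda}}\right\},
$$

*where $\mathcal R_m=0$ if $\Lambda=0$.*

The proof is in Appendix A. The first term is the error already present in dimension one. The second comes from the diagonal part $m^{-1}\sum_i\|U_i'\|^2$ of $\|S\|^2$. Its fluctuations can have size $v/\sqrt m$, and they are absent from the Gaussian limit. They matter most when they exceed $\Lambda$, the scale on which the remaining directions smooth the $\chi_1^2$ singularity.

**Remark 3.1 (Finite coordinates).** If $\dim\mathcal H=K$, then $v^2\le2B^2\sqrt K\Lambda$, and hence $\delta_m\lesssim K^{1/4}B/\sqrt{m\lambda_1}$. For centered balls, the standardized third moment in Theorem 4.2 of Bagchi et al. can therefore be replaced by $B/\sqrt{\lambda_1}$ at a logarithmic cost.

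## 4 Sharp Exponents for Diagram Embeddings

In this section $X_1,\ldots,X_m$ are i.i.d. with law $P$, and $U_i=\Psi(X_i)-\theta$. The points within a diagram may have any joint distribution.

### 4.1 Upper bounds

**Theorem 4.1 (Rates for the four classes).** *Let $\Psi$ belong to a class in Table 1, with exponent $\gamma$. For every $P$ with $\Sigma\ne0$,*

$$
\delta_m\lesssim\frac B{\sqrt{\lambda_1}}\,m^{-\gamma}.
$$

*For class (C), the implied constants depend on $n$, $a$ and $c_0$. For the other classes they are universal.*

For an additive embedding, the bound is $nL_\nu L/\sqrt{m\lambda_1}$ up to logarithms, whatever the number and placement of the landmarks.

The proof in Appendix B.1 counts the dimensions available to residuals $U'$ of size $\epsilon$. Up to logarithms, there are at most $\epsilon^{-2}$ under (A), $\epsilon^{-n}$ under (C), and $\epsilon^{-2n}$ under (S). A count of $\epsilon^{-d}$ gives the exponent $\min\{1/2,1/4+1/d\}$.

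### 4.2 Lower bounds

No nonconstant embedding has a uniform exponent above $1/2$. Indeed, if $P$ is uniform on two diagrams with distinct images, then $F_m$ has a jump of order $m^{-1/2}$, whereas $F$ is continuous. The next theorem covers all remaining cases of Table 1.

**Theorem 4.2 (Sharpness near effective rank one).** *Fix $n$ and $\varepsilon>0$. There is $c>0$ such that, for all large $m$, each of the following holds for some finitely supported $P$ with $\lambda_1\ge cB^2$ and $r(\Sigma)\le1+\varepsilon$.*

1. *If $n\ge5$, the fixed map $\Psi^{\rm MV}$ has $\delta_m\ge c\,m^{-1/4-1/n}/\log m$.*
2. *If $n\ge3$, some embedding in class (S) has $\delta_m\ge c\,m^{-1/4-1/(2n)}$.*
3. *Some embedding in class (B) has $\delta_m\ge c\,m^{-1/4}$.*

The proof is in Appendices B.2 and B.3. In part 1, half of the population has one prominent feature. The other half has $n$ features of small height $\epsilon$, placed at random along the diagonal. The Mitra–Virk map sends about $\epsilon^{-n}$ such arrangements to mutually orthogonal directions. An additive map sends them into a space of dimension about $\epsilon^{-1}$.

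## 5 Confidence Balls and Two-Sample Tests

Let $\widehat\Sigma$ be the empirical covariance, normalized by $m$. Let $\widehat q$ be the $(1-\alpha)$ quantile of the squared norm of $\mathcal N(0,\widehat\Sigma)$. The plug-in ball for $\theta$ is $\{h:m\|\overline\Psi_m-h\|^2\le\widehat q\}$.

For independent samples of sizes $m\le m'$ from $P$ and $Q$, the target is $\theta_P-\theta_Q$. Replace $\overline\Psi_m$ by the difference of the sample means, and the factor $m$ by $mm'/(m+m')$. In this case put

$$
\Sigma=\frac{m'\Sigma_P+m\Sigma_Q}{m+m'},
$$

and define $\widehat\Sigma$ in the same way from the two empirical covariances. These are the procedures in Section 6 of Bagchi et al.

**Theorem 5.1 (Uniform coverage).** *Suppose (B) holds and $\Sigma\ne0$. For either ball and every $\alpha\in(0,1)$,*

$$
\left|\Pr(\text{the ball contains its target})-(1-\alpha)\right|\lesssim\frac1{1-\alpha}\,\frac{B\sqrt{r(\Sigma)}}{\sqrt{m\lambda_1}}.
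$$

The proof is in Appendix C. The same bound controls the size error of the plug-in test of $\theta_P=\theta_Q$, with unequal covariances and arbitrary imbalance. It also shows a valid role for a small effective rank: it controls the constant at fixed confidence levels.

## 6 Discussion

Near rank one, the worst-case Kolmogorov error depends on how the embedding treats small variations of a diagram. Additive maps keep the exponent $1/2$. The Mitra–Virk map loses it once five points are allowed. At conventional confidence levels, every bounded map keeps it.

The results are sharp in the power of $m$. We have not optimized the logarithmic factors or determined whether they can be removed, and the bounds are not numerical guarantees for small samples. The populations in Theorem 4.2 depend on $m$, as do the embeddings in its last two parts, so that theorem concerns uniform accuracy. Shifted balls, which arise in power calculations, are not treated.

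# Appendix: Technical Details

Write $\eta=m^{-1/2}$ and $\ell=\log m$. Since $\lambda_1\le B^2$, the upper bounds are trivial for bounded $m$, and we assume that $m$ is large. An event is *negligible* if its probability is at most $C_pm^{-p}$ for every $p$, with universal $C_p$.

## A Technical Proofs for Section 3

### A.1 Two standard inequalities

Let $W$ be a sum of independent centered vectors in a Hilbert space, each Gaussian or of norm at most $b$. Put $\tau^2=\mathbb E\|W\|^2$ and $\sigma^2=\|\operatorname{Cov}W\|_{\rm op}$. For $x\ge1$, with probability at least $1-2e^{-x}$,

$$
\bigl|\|W\|-\tau\bigr|\le C\left(\sigma\sqrt x+\sqrt{b\tau x}+bx\right). \tag{A.1}
$$

This is Talagrand's inequality, in the two-sided form of Klein and Rio (2005). Integrating its tails permits centering at $\tau$ in place of $\mathbb E\|W\|$. Gaussian summands are limits of sums of small bounded ones. Taking $x=\ell^2$ gives $\|W\|\lesssim\tau+b$ outside a negligible event.

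We also use Theorem 2.7 of Götze et al. (2019): if $\Lambda>0$, then

$$
\sup_t\Pr\left(\bigl|\|G\|^2-t\bigr|\le b\right)\le\frac{Cb}{(\|\Sigma\|_{\rm HS}\Lambda)^{1/2}}\le\frac{Cb}{\sqrt{\lambda_1\Lambda}}. \tag{A.2}
$$

### A.2 A replacement lemma

Rescale so that $B=1$, and enlarge $\mathcal H$ to be infinite-dimensional. Put $\Lambda_J^2=\sum_{j>J}\lambda_j^2$. Let $J\ge1$ be the least integer such that

$$
\lambda_{J+1}\le\ell^{-6}\Lambda_J\qquad\text{or}\qquad\Lambda_J\le\eta^2. \tag{A.3}
$$

At each earlier index $j$ we have $\Lambda_{j+1}^2\le(1-\ell^{-12})\Lambda_j^2$. Since $\Lambda_1\le1$, it follows that $J\lesssim1$.

Let $y_*$ be the projection of $y$ onto $\{e_1,\ldots,e_J\}^\perp$, and let $\Sigma_*$ be $\Sigma$ composed with this projection. Write $\lambda_*=\lambda_{J+1}$ and $\Lambda_*=\Lambda_J$, so that $\lambda_*\le\Lambda_*\le\Lambda$. Define $\Theta:\mathcal H\to\mathbb R^{J+1}$ by

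$$
\Theta_0(y)=\frac{\|y_*\|^2}\omega,\qquad\Theta_j(y)=\frac{\langle y,e_j\rangle}\eta\quad(1\le j\le J),\qquad\omega=\eta\left(\sqrt{\Lambda_*}+v+\eta\right).
$$

The squared norm is a function of $\Theta$. The scaling is chosen so that one summand typically moves each coordinate by at most a power of $\ell$.

Take independent $G_i\sim\mathcal N(0,\Sigma_i)$, and set

$$
T_k=\eta(G_1+\cdots+G_k+U_{k+1}+\cdots+U_m).
$$

Thus $T_0=S$, and $T_m$ has the law of $G$. For $N\subseteq\mathbb R^{J+1}$, let $N^r$ be its closed $r$-neighborhood in $\ell_\infty$.

**Lemma A.1 (Localized replacement).** *There is $H$, with $1\le H\lesssim1$, for which the following holds. Let $f:\mathbb R^{J+1}\to\mathbb R$ be smooth. Suppose its partial derivatives of orders one, two and three are bounded by $1$ and vanish outside a closed set $N$. Then*

$$
\sum_{k=1}^m\left|\mathbb Ef(\Theta(T_k))-\mathbb Ef(\Theta(T_{k-1}))\right|\le H\left\{\max_k\Pr(\Theta(T_k)\in N^H)+m^{-2}\right\}.
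$$

*Proof.* Fix $k$. Because $\omega\ge1/m$, all integrands below have second moments bounded by a power of $m$. By Cauchy–Schwarz, discarding a negligible event changes their expectations by $O(m^{-4})$.

*Step 1: Taylor expansion.* Let $Y=T_k-\eta G_k$. For $V\in\{U_k,G_k\}$, put $\phi(u)=f(\Theta(Y+u\eta V))$. The expectations of $\phi(0)$, $\phi'(0)$ and $\phi''(0)$ are the same for both choices of $V$. It therefore suffices to bound $|\mathbb E\phi'''(u)|$ for each fixed $u\in[0,1]$. We have

$$
\phi'''(u)=\sum_{i,j,l=0}^J\beta_i\beta_j\beta_l\,\partial_i\partial_j\partial_lf+3\kappa\sum_{j=0}^J\beta_j\,\partial_j\partial_0f, \tag{A.4}
$$

where the derivatives are evaluated at $\Theta(Y+u\eta V)$, and

$$
\kappa=\frac{2\eta^2\|V_*\|^2}\omega,\qquad\beta_0=\frac{2\eta\langle Y_*,V\rangle}\omega+u\kappa,\qquad\beta_j=\langle V,e_j\rangle\quad(j\ge1).
$$

*Step 2: One Gaussian variable for each coordinate.* Put $s=(k-1)/(4m)$. By Assumption 3.1, we may write $Y=Y_0+\sqrt s\,\widetilde G$, with $\widetilde G\sim\mathcal N(0,\Sigma)$ independent of $(Y_0,V)$. Here $Y_0$ is the sum of $\eta\sum_{i>k}U_i$ and an independent Gaussian vector, and $\Sigma/8\le\operatorname{Cov}Y_0\le2\Sigma$. Set

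$$
\rho=\|\Sigma_*^{1/2}Y_0\|,\qquad g=\frac{\Sigma_*Y_0}\rho,\qquad Z_0=\frac{\langle\widetilde G_*,Y_0\rangle}\rho.
$$

If $\rho=0$, take $g=0$ and an auxiliary standard normal $Z_0$. Then $\|g\|^2\le\lambda_*$ and $\langle Y_0,g\rangle=\rho$. Gaussian regression, conditional on $Y_0$, gives

$$
\widetilde G=\sum_{j=1}^J\sqrt{\lambda_j}Z_je_j+Z_0g+G^\perp.
$$

The variables $Z_0,\ldots,Z_J$ are i.i.d. standard normal and independent of $(Y_0,G^\perp,V)$. Given $Y_0$, the vector $G^\perp$ is centered Gaussian with covariance at most $\Sigma_*$.

Define $\mu_0=\eta^2\Lambda_*^2/\omega^2$, so that $\mu_0\le\Lambda_*\le1$, and $\mu_j=\lambda_j$ for $j\ge1$. Put

$$
\sigma_j^2=(k-1)\mu_j/4,\qquad a_j=\min\{1,\sigma_j^{-1}\}.
$$

Then $a_j^2\mu_j\le8/k$ for $0\le j\le J$.

*Step 3: Size of the increments.* Let $b_j=|\beta_j|$ for $j\ge1$, and let

$$
b_0=\frac{2\eta}\omega\left(|\langle Y_*,V\rangle|+|\langle g,V\rangle|\right)+\kappa.
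$$

By (A.1), outside a negligible event,

$$
\|V\|\le\ell^2,\qquad|\langle Y_*,V\rangle|\lesssim\sqrt{\Lambda_*}+\eta,\qquad\|\Sigma_*^{1/2}Y\|\lesssim\Lambda_*+\eta\sqrt{\Lambda_*}. \tag{A.5}
$$

For the second bound, condition on $V$. The variance is then at most $2\lambda_*\|V\|^2$, and the non-Gaussian summands are at most $\eta\|V\|$. For the third, use $\tau^2\le2\Lambda_*^2$ and $b=\eta\sqrt{\lambda_*}$.

On the event (A.5), there is a deterministic $H_0\lesssim1$ such that

$$
\|\Theta(Y+u\eta V)-\Theta(Y)\|_\infty\le\max_jb_j\le H_0. \tag{A.6}
$$

Write $\mathbb E_V$ for expectation over $V$ alone. For $j\ge1$, we have $\mathbb E_Vb_j^2\le2\mu_j$. Also $\mathbb E\|V_*\|^4\le3v^2$ for both choices of $V$, and $\mathbb E_V\langle g,V\rangle^2\le2\lambda_*^2$. Whenever $Y$ satisfies the third bound in (A.5),

$$
\mathbb E_Vb_0^2\lesssim\frac{\eta^2(\Lambda_*^2+\eta^2\Lambda_*)+\eta^4v^2}{\omega^2}\le\mu_0+2\eta^2.
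$$

Since $\eta^2\le1/k$, for such $Y$ we obtain

$$
a_j^2\,\mathbb E_Vb_j^2\lesssim1/k\quad(0\le j\le J),\qquad\mathbb E_V\kappa^2\lesssim1/k. \tag{A.7}
$$

*Step 4: Integration by parts.* The variable $Z_j$ affects only coordinate $j$ of $\Theta(Y+u\eta V)$. For $j\ge1$ it enters as $\sigma_jZ_j$, and it does not affect $\kappa$ or any $\beta_i$. If $\sigma_j>1$, Gaussian integration by parts removes one derivative $\partial_j$ at the cost of the factor $Z_j/\sigma_j$. It removes two at the cost of $(Z_j^2-1)/\sigma_j^2$.

Now suppose $\sigma_0>1$. Then $\Lambda_*\ge\mu_0>\eta^2$, so (A.3) gives

$$
\lambda_*\le\ell^{-6}\Lambda_*,\qquad\eta\sqrt{\lambda_*}\le\ell^{-3}\Lambda_*.
$$

Apply (A.1) to $\Sigma_*^{1/2}Y_0$ with $x=\ell^2$. Here $\Lambda_*^2/8\le\tau^2\le2\Lambda_*^2$, $\sigma^2\le2\lambda_*^2$ and $b=\eta\sqrt{\lambda_*}$, so the deviation is at most $C\ell^{-1/2}\Lambda_*$. Hence the event

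$$
\Omega=\left\{\rho\ge\Lambda_*/4,\ \ |\langle G^\perp,g\rangle|\le\ell\lambda_*,\ \ \|V\|\le\ell^2\right\}
$$

has negligible complement. It does not depend on $Z_0,\ldots,Z_J$.

As a function of $z=Z_0$, the coordinate $\Theta_0(Y+u\eta V)$ is a quadratic $q(z)$, with

$$
q'(z)=\frac{2\sqrt s}\omega\left\{\rho+\sqrt s\langle G^\perp,g\rangle+u\eta\langle V,g\rangle+\sqrt s\,z\|g\|^2\right\}.
$$

On $\Omega$, and for $|z|\le2\ell$, the last three terms in braces total at most $\Lambda_*/8$ in absolute value. Since $\sigma_0=\sqrt s\,\Lambda_*/\omega$, we get $q'\ge\sigma_0/4$ and $|q''|\le q'$ there.

Choose a smooth cutoff $\chi$ equal to one on $[-\ell,\ell]$ and supported in $[-2\ell,2\ell]$, with $\chi,\chi',\chi''$ bounded by a constant. Insert $\mathbf 1_\Omega\chi(Z_0)$ into the expectation of (A.4), at cost $O(m^{-4})$. For smooth $h$ and smooth $\psi$ supported in $[-2\ell,2\ell]$, on $\Omega$,

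$$
\mathbb E_{Z_0}\{\psi(Z_0)h'(q(Z_0))\}=\mathbb E_{Z_0}\{(\mathcal L\psi)(Z_0)h(q(Z_0))\},\qquad\mathcal L\psi=\frac{z\psi}{q'}-\left(\frac\psi{q'}\right)'.
$$

The coefficient $\beta_0$ is affine in $z$, and $|\beta_0|+|\partial_z\beta_0|\le b_0$. Therefore $|\mathcal L^r(\chi\beta_0^p)|\lesssim\sigma_0^{-r}b_0^p$ for $r\le2$ and $p\le3$.

We conclude that, for every $j$ with $\sigma_j>1$, a derivative $\partial_j$ can be removed with a gain of $a_j$, up to logarithms. If $\sigma_j\le1$, then $a_j=1$ and we leave the derivative in place.

*Step 5: Summation.* Apply Step 4 to $\partial_i$ and $\partial_j$ in the first sum of (A.4), and to $\partial_j$ in the second. At least one derivative remains on $f$, so each integrand vanishes unless $\Theta(Y+u\eta V)\in N$. Discard the negligible event on which (A.5) fails or $\max_j|Z_j|>\ell$. By (A.6), the integrands are then bounded, up to logarithms, by

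$$
(a_ib_i)(a_jb_j)\,\mathbf 1_{\mathcal E}\qquad\text{or}\qquad(a_jb_j)\,\kappa\,\mathbf 1_{\mathcal E}.
$$

Here $\mathcal E$ is the event that $\Theta(Y)\in N^{H_0}$ and the third bound in (A.5) holds. This event does not involve $V$. Cauchy–Schwarz in $V$, (A.7) and $J\lesssim1$ give

$$
|\mathbb E\phi'''(u)|\lesssim k^{-1}\Pr(\Theta(Y)\in N^{H_0})+m^{-4}\lesssim k^{-1}\Pr(\Theta(T_k)\in N^{2H_0})+m^{-4}.
$$

The last step uses (A.6) with $V=G_k$ and $u=1$. Summing over $k$ proves the lemma. ∎

### A.3 Comparison near a sphere

**Proposition A.2 (Local comparison).** *Under Assumption 3.1 there is $H_1\lesssim1$ such that, for every $t$,*

$$
|F_m(t)-F(t)|\le C\Pr\left\{\bigl|\|G\|^2-t\bigr|\le H_1\eta\left(B|\langle G,e_1\rangle|+B\sqrt\Lambda+v+\eta B^2\right)\right\}+Cm^{-2}.
$$

*Proof.* Take $B=1$. Let $A=\{x:\omega x_0+\eta^2\sum_{j=1}^Jx_j^2\le t\}$, and let $N$ be its boundary. Then $\|y\|^2\le t$ if and only if $\Theta(y)\in A$. Put

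$$
\pi(r)=\max_{0\le k\le m}\Pr(\Theta(T_k)\in N^r),\qquad\pi_G(r)=\Pr(\Theta(G)\in N^r).
$$

Fix a smooth probability density on $[-1,1]$, and let $\psi_w$ be the product of $J+1$ copies dilated by $w\ge1$. The convolution of an indicator with $\psi_w$ has partial derivatives of orders one to three bounded by $C_0/w$, for a universal $C_0\ge1$. Choose $w=10C_0H$.

The function $\mathbf 1_{N^{r+w}}*\psi_w$ equals one on $N^r$ and vanishes outside $N^{r+2w}$. Lemma A.1 therefore gives

$$
\pi(r)\le\pi_G(r+3w)+\tfrac1{10}\pi(r+3w)+m^{-2}.
$$

Iterating $\lceil\ell\rceil$ times shows that $\pi(2w)\le2\pi_G(r_0)+3m^{-2}$, where $r_0=(3\lceil\ell\rceil+2)w\lesssim1$.

Outside $N^w$, the function $\mathbf 1_A*\psi_w$ is locally constant and equals $\mathbf 1_A$. A further application of Lemma A.1 gives

$$
|F_m(t)-F(t)|\le3\pi(2w)+m^{-2}\le6\pi_G(r_0)+10m^{-2}.
$$

If $\Theta(G)\in N^{r_0}$, then

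$$
\bigl|\|G\|^2-t\bigr|\le\omega r_0+J\eta^2r_0^2+2\eta r_0\sum_{j=1}^J|\langle G,e_j\rangle|.
$$

Outside a negligible event, $|\langle G,e_j\rangle|\le\ell\sqrt\Lambda$ for $2\le j\le J$. This proves the claim. ∎

### A.4 Proof of Theorem 3.1

Write $\|G\|^2=\xi^2+W$, where $\xi=\langle G,e_1\rangle$ is independent of $W$. Put $h=H_1\eta B$ and $b=H_1(\eta B\sqrt\Lambda+\eta v+\eta^2B^2)$. The event in Proposition A.2 implies

$$
|\xi^2-(t-W)|\le2h|\xi|\qquad\text{or}\qquad|\xi^2+W-t|\le2b.
$$

The first alternative forces $|\xi|$ to lie within $2h$ of $[t-W]_+^{1/2}$. Its probability is at most $Ch/\sqrt{\lambda_1}$.

Conditioning on $W$ bounds the probability of the second alternative by $C\sqrt{b/\lambda_1}$. Combined with (A.2), this gives the bound $C\psi(b)/\sqrt{\lambda_1}$, where $\psi(b)=\min\{\sqrt b,b/\sqrt\Lambda\}$, with $\psi(b)=\sqrt b$ if $\Lambda=0$. The function $\psi$ is concave and vanishes at zero, so it is subadditive. Finally,

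$$
\psi(\eta B\sqrt\Lambda)\le\eta B,\qquad\psi(\eta^2B^2)\le\eta B,\qquad\psi(\eta v)=\mathcal R_m.\qquad∎
$$

## B Technical Proofs for Section 4

### B.1 Proof of Theorem 4.1

Write $U=\Psi(X)-\theta$ for $X\sim P$. Then $\|U\|\le B$.

**Lemma B.1 (Dimension of small residuals).** *Let $A\ge B$, $d\ge4$ and $\epsilon_0=Am^{-1/d}$. Suppose that for each $\epsilon\in[\epsilon_0,B]$ there is a subspace of dimension at most $(A/\epsilon)^d$ that lies within $\epsilon/2$ of $U'$ whenever $\|U'\|\le2\epsilon$. Then $\mathcal R_m\lesssim Am^{-1/4-1/d}$.*

*Proof.* Let $\Pi$ project onto this subspace, and put $p_\epsilon=\Pr(\epsilon<\|U'\|\le2\epsilon)$. The covariance of $U'$ has Hilbert–Schmidt norm $\Lambda$, so

$$
\tfrac34\epsilon^2p_\epsilon\le\mathbb E\|\Pi U'\|^2\le(A/\epsilon)^{d/2}\Lambda.
$$

Sum $16\epsilon^4p_\epsilon$ over the $O(\ell)$ values $\epsilon=2^i\epsilon_0\le B$. Since $\epsilon^{2-d/2}$ is nonincreasing,

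$$
v^2\le\epsilon_0^4+C\ell\,\epsilon_0^2\sqrt m\,\Lambda.
$$

If the first term is the larger, then $\sqrt v\,m^{-1/4}\le C\epsilon_0m^{-1/4}$. Otherwise $v/\sqrt{m\Lambda}\le C\sqrt\ell\,\epsilon_0m^{-1/4}$. ∎

*Class (B).* Use $v\le B^2$ in Theorem 3.1.

For the other classes, normalize so that $M=L=B=1$. Given $\epsilon\le1$, partition $[0,1]^2$ into at most $9/\epsilon^2$ equal squares, of side between $\epsilon/3$ and $\epsilon/2$. The *pattern* of a diagram records its number of points in each square. Diagrams with the same pattern have images within $\epsilon/2$. One value of $U'$ for each pattern that occurs therefore spans an approximating subspace.

*Class (A).* Choose a point of $\mathbb H_1$ in every square that meets it. The responses of these points, together with $\theta$, span a space within $nL_\nu\epsilon/2=\epsilon/2$ of $U$. Its projection onto $e_1^\perp$ approximates $U'$ and has dimension at most $10/\epsilon^2$. Lemma B.1 applies with $A=d=4$.

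*Class (S).* There are at most $(1+9/\epsilon^2)^n\le(4/\epsilon)^{2n}$ patterns. Take $A=4$ and $d=\max\{4,2n\}$.

*Class (C).* Constants may now depend on $n,a,c_0$. It suffices to consider $\epsilon\ge1/m$. By (C), there is $\varrho$ with $1\le\varrho\lesssim1$ such that $\|\Psi(D)-\Psi(E)\|\le5\epsilon$ implies $d_B(D,E)\le\varrho\epsilon$. The strip of points with height at most $\varrho\epsilon$ meets $\lesssim\epsilon^{-1}$ squares. Diagrams contained in this strip thus have $\lesssim\epsilon^{-n}$ patterns.

Divide the remaining diagrams with $\|U'\|\le2\epsilon$ into at most $3/\epsilon$ groups, by placing $\langle U,e_1\rangle$ in intervals of length $\epsilon$. Each group has embedded diameter at most $5\epsilon$, and hence bottleneck diameter at most $\varrho\epsilon$.

Fix a member $D$ of a group and a point $x\in D$ outside the strip. Every member $E$ has a point within $\varrho\epsilon$ of $x$, for which there are $\lesssim1$ possible squares. Each of the other at most $n-1$ points of $E$ lies in the strip or within $\varrho\epsilon$ of a point of $D$. Each therefore has $\lesssim\epsilon^{-1}$ possible squares. A group has $\lesssim\epsilon^{-(n-1)}$ patterns, so the total is $\lesssim\epsilon^{-n}$. Lemma B.1 applies with $A\lesssim1$ and $d=\max\{4,n\}$.

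In each case Theorem 3.1 gives the stated bound. ∎

### B.2 A family with slow convergence

**Lemma B.2 (Orthogonal residuals of two lengths).** *For $\kappa_0\in(0,1]$, there are $A,c>0$ with the following property. Let $K\ge Am$ be even and let $Am^{-1/4}\le\epsilon\le1$. Suppose*

$$
\Psi(D_0)=\psi+u,\qquad\Psi(D_i)=\psi+f_i\quad(1\le i\le K),
$$

*where $u,f_1,\ldots,f_K$ are orthogonal and $\|u\|=1$. Suppose half of the $f_i$ have squared norm $\epsilon^2$ and the rest have squared norm $(1-\kappa)\epsilon^2$, with $\kappa\ge\kappa_0$. Let $P$ give mass $1/2$ to $D_0$ and mass $1/(2K)$ to each other $D_i$. Then*

$$
\lambda_1\ge\tfrac14,\qquad r(\Sigma)\le1+2\epsilon^2,\qquad\delta_m\ge c\,\epsilon m^{-1/4}.
$$

*Proof.* The variance along $u$ is $1/4$, and the total variance orthogonal to $u$ is at most $\epsilon^2/2$. This proves the first two claims. The hypotheses force $m\ge A^4$, so $m$ is large when $A$ is.

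Let $I$ be uniform on $\{1,\ldots,K\}$, and let $\bar f$ and $\Gamma$ be the mean and covariance of $f_I$. Orthogonality gives $\|\bar f\|^2\le1/K$ and $\|\Gamma\|_{\rm HS}^2\le\epsilon^4/K$. With an independent fair Bernoulli variable $\xi$,

$$
U=(\tfrac12-\xi)(u-\bar f)+\xi(f_I-\bar f).
$$

Hence $S=S_0(u-\bar f)+V$, where $N$ is binomial with parameters $(m,1/2)$ and

$$
S_0=\eta(m/2-N),\qquad V=\eta\sum_{j\le N}(f_{I_j}-\bar f).
$$

The two terms of $U$ are uncorrelated. Thus $G=G_0(u-\bar f)+Y$, with independent $G_0\sim\mathcal N(0,1/4)$ and $Y\sim\mathcal N(0,\Gamma/2)$.

For $x\in\mathbb R$ and $y\perp u$, the inequality $2|x\langle\bar f,y\rangle|\le x^2/2+2\|y\|^2/K$ gives

$$
\tfrac12x^2+(1-2/K)\|y\|^2\le\|x(u-\bar f)+y\|^2\le3x^2+(1+2/K)\|y\|^2. \tag{B.1}
$$

Put $t=\mathbb E\|Y\|^2\le\epsilon^2$ and $h=\epsilon m^{-1/4}$. We have $\operatorname{Var}\|Y\|^2\le\epsilon^4/K$. Conditioning on $Y$ in (B.1) yields

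$$
F(t)\le C\,\mathbb E\bigl|t-(1-2/K)\|Y\|^2\bigr|^{1/2}\le C\epsilon K^{-1/4}\le CA^{-1/4}h. \tag{B.2}
$$

Since $A\eta\le h\le1$, Stirling's formula gives $\Pr(|S_0|\le h)\ge c_1h$, with $c_1$ universal. Condition on a value of $N$ in this event, so that $N\ge m/4$. Expand

$$
\|V\|^2=\frac1m\sum_{j\le N}\|f_{I_j}-\bar f\|^2+\frac1m\sum_{j\ne l}\langle f_{I_j}-\bar f,f_{I_l}-\bar f\rangle.
$$

Because $\|f_i-\bar f\|^2=(1-2/K)\|f_i\|^2+\|\bar f\|^2$, the first term is an affine function of a binomial $(N,1/2)$ variable. Its mean is $t(1-2\eta S_0)\le t+2h^2$, and its standard deviation is at least $\kappa_0h^2/8$. By the de Moivre–Laplace theorem, it is at most $t-6h^2$ with probability at least $2c_2$, where $c_2=c_2(\kappa_0)>0$.

The second term has second moment at most $2\epsilon^4/K\le2h^4/A$. For large $A$, it exceeds $h^2$ with probability at most $c_2$. So $\|V\|^2\le t-5h^2$ with conditional probability at least $c_2$. In that case (B.1) gives

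$$
\|S\|^2\le3h^2+t-5h^2+2\epsilon^2/K\le t.
$$

Therefore $F_m(t)\ge c_1c_2h$. For large $A$, this is at least twice the bound in (B.2). ∎

### B.3 Proof of Theorem 4.2

Take $L=1$. The quantities $\delta_m$ and $r(\Sigma)$ are unchanged by rescaling $\Psi$, so Lemma B.2 applies with $\epsilon=\max_i\|f_i\|/\|u\|$.

*Part 1.* Fix a large $k$, and put $R=R_k$. For $0\le i<1/(8R)$, define

$$
x_i=\bigl((8i+3)R,\,(8i+6)R\bigr),\qquad\widetilde x_i=x_i+(R/2,R/2).
$$

These points have height $3R/2$, and $x_i$ is a landmark point at scale $R$. Let $K$ be the least even integer with $K\ge Am$, and choose $K$ distinct $n$-element sets of indices. Use the points $x_i$ for half of these sets and the points $\widetilde x_i$ for the other half. This gives diagrams $D_1,\ldots,D_K$. The least $k$ for which the choice is possible has $R\asymp m^{-1/n}$ and $k\asymp\ell$. We compute the images of these diagrams scale by scale.

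*Scales $R'\ge4R$.* The $\ell_\infty$ distance between two points is the absolute difference of their heights plus the absolute difference of their midpoints $(b+d)/2$. A landmark point at scale $R'$ has height $3R'/2$ or height at least $5R'/2$. In the second case its distance from every $x_i$ and $\widetilde x_i$ exceeds $3R'/2$. In the first case its midpoint lies in

$$
(2\mathbb Z+\tfrac12)R'\subseteq8R\mathbb Z\cup(8\mathbb Z+2)R.
$$

Our points have midpoints $(8i+9/2)R$ and $(8i+5)R$, which are more than $3R/2$ from this set. The distance again exceeds $3R'/2$.

A landmark point therefore cannot be matched or deleted at cost below $3R'/2$. Only the empty landmark diagram responds, with value $3(R'-R)/2$. All the $D_i$ have the same coordinates at these scales. Let $\psi$ be this common vector, extended by zero, and put $f_i=\Psi^{\rm MV}(D_i)-\psi$.

*Scales $R'\le R$.* If $d_B(p,D_i)<3R'/2$, an optimal matching deletes no point of either diagram. The sites are $8R$ apart, so $p$ determines the index set of $D_i$. Hence the $f_i$ have disjoint supports.

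At scale $R$, exactly one landmark diagram responds. Its value is $3R/2$ for the first half of the diagrams and $R$ for the second. At a scale $R'\le R/4$, both coordinates of every point are even multiples of $R'$. Each point then has exactly two landmark points at distance less than $3R'/2$, both at distance $R'$. So $2^n$ landmark diagrams respond, each with value $R'/2$. Consequently,

$$
2^{2n+1}\|f_i\|^2=\vartheta_iw_k^2R^2+2^{n-2}\sum_{j>k}w_j^2R_j^2,\qquad\vartheta_i\in\{9/4,\,1\}.
$$

The series is at most $w_k^2R^2/15$. The squared norms thus take two values, with relative difference at least some $\kappa_0(n)>0$. This fixes $A$. Moreover, $\|f_i\|\asymp R/k$.

Finally, let $D_0=\{(0,1)\}$ and $u=\Psi^{\rm MV}(D_0)-\psi$. For large $k$, we have $d_B(D_0,D_i)\ge1/4\ge3R$. No landmark diagram at a scale $R'\le R$ responds to both, so $u\perp f_i$. Condition (C) gives $\|u-f_i\|\asymp1$, and hence $\|u\|\asymp1$. Therefore $\epsilon\asymp m^{-1/n}/\ell$. For $n\ge5$ and large $m$, this exceeds $Am^{-1/4}$ and tends to zero. Lemma B.2 proves part 1.

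*Part 2.* For a small $c=c(n)$, fix $n$ squares of side $c$ in $\mathbb H_1$, at mutual distance at least $c$ and with all heights at least $c$. Place a grid of spacing $2r\le c$ in each square. Choosing one grid point per square gives at least $(c/2r)^{2n}$ diagrams, at mutual distance at least $2r$. With $r\asymp m^{-1/(2n)}$, select an even number $K\ge Am$ of them, and let $D_0$ be empty. Use the coordinates

$$
[c-d_B(D_0,\cdot)]_+,\qquad\vartheta_i\,[r-d_B(D_i,\cdot)]_+\quad(1\le i\le K),
$$

with $\vartheta_i=1$ for half of the indices and $\vartheta_i=1/2$ for the rest. At most one of the last $K$ coordinates is nonzero at any diagram, so the map is $\sqrt3$-Lipschitz. Lemma B.2 applies with $\epsilon=r/c$, because $2n>4$.

*Part 3.* On any $K+1$ distinct diagrams, prescribe the values in Lemma B.2, with $\psi=0$, $\kappa=1/2$ and a fixed small $\epsilon$. Set $\Psi=0$ elsewhere. ∎

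## C Technical Proofs for Section 5

**Lemma C.1 (Anti-concentration away from low quantiles).** *For $t,w>0$,*

$$
F(t+w)-F(t-w)\le\frac{12w}{\lambda_1F(t)}.
$$

*Proof.* Gaussian measures are log-concave and the squared norm is convex, so $F$ is log-concave. At a point $x>0$ where $F'(x)$ exists and is positive, put $z=F(x)/F'(x)$. Log-concavity gives $F(x-z)\le F(x)/e$. Conditioning on the component of $G$ orthogonal to $e_1$ gives

$$
(1-e^{-1})F(x)\le F(x)-F(x-z)\le\sqrt{z/\lambda_1}.
$$

Hence $F(x)F'(x)\le3/\lambda_1$, and $F^2$ is $6/\lambda_1$-Lipschitz. Divide $F(t+w)^2-F(t-w)^2$ by $F(t+w)+F(t-w)\ge F(t)$. ∎

*Proof of Theorem 5.1.* In the one-sample case, take $U_i=\Psi(X_i)-\theta$. For two samples, divide the second sample $Y_1,\ldots,Y_{m'}$ into $m$ blocks $I_i$ of sizes $\lfloor m'/m\rfloor$ or $\lceil m'/m\rceil$. Put

$$
U_i=\sqrt{\frac{m'}{m+m'}}\left[\Psi(X_i)-\theta_P-\frac m{m'}\sum_{j\in I_i}\{\Psi(Y_j)-\theta_Q\}\right].
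$$

Assumption 3.1 holds with the stated $\Sigma$ and with $3B$ in place of $B$. In both cases, the coverage event is $\{\|S\|^2\le\widehat q\}$.

Put $p=1-\alpha$ and $\Delta=\eta B\sqrt{\operatorname{tr}\Sigma}$. We must bound the coverage error by $\Delta/(p\lambda_1)$, up to logarithms. We may assume that $\eta B\le\sqrt{\lambda_1}$ and $p\ge4m^{-2}$, since otherwise the claim is trivial.

We have $v\le CB\sqrt{\operatorname{tr}\Sigma}$ and $\Lambda\le\operatorname{tr}\Sigma$. Also $|\langle G,e_1\rangle|\le\ell\sqrt{\lambda_1}$ outside a negligible event. Proposition A.2 gives some $w\lesssim\Delta$ such that

$$
|F_m(t)-F(t)|\le C\{F(t+w)-F(t-w)\}+Cm^{-2}\qquad\text{for all }t. \tag{C.1}
$$

For one sample,

$$
\widehat\Sigma-\Sigma=\frac1m\sum_i(U_i\otimes U_i-\Sigma)-\overline U\otimes\overline U.
$$

Apply (A.1) to the sum in Hilbert–Schmidt norm, to its trace, and to $\overline U$. Outside a negligible event,

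$$
\|\widehat\Sigma-\Sigma\|_{\rm HS}+|\operatorname{tr}(\widehat\Sigma-\Sigma)|\lesssim\Delta+\eta^2B^2\lesssim\Delta. \tag{C.2}
$$

For two samples, apply this argument to each group and add the bounds with the weights defining $\Sigma$.

On the event (C.2), the Hoffman–Wielandt inequality gives $\sum_j(\widehat\lambda_j-\lambda_j)^2\lesssim\Delta^2$. Use the same normal variables in both weighted chi-square sums. Their difference $\sum_j(\widehat\lambda_j-\lambda_j)Z_j^2$ has conditional mean $\operatorname{tr}(\widehat\Sigma-\Sigma)$. Bernstein's inequality bounds its absolute value by $\Delta$, up to logarithms, with conditional probability at least $1-m^{-2}$. After enlarging $w\lesssim\Delta$, the plug-in distribution function satisfies

$$
F(t-w)-m^{-2}\le\widehat F(t)\le F(t+w)+m^{-2}\qquad\text{for all }t.
$$

Choose $t_\pm$ with $F(t_\pm)=p\pm2m^{-2}$. If $p+2m^{-2}\ge1$, only the lower coverage bound needs proof, and $t_+$ is not used. On the event (C.2), we have $t_--w\le\widehat q\le t_++w$. Hence

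$$
F_m(t_--w)-m^{-2}\le\Pr(\|S\|^2\le\widehat q)\le F_m(t_++w)+m^{-2}.
$$

Since $F(t_\pm)\ge p/2$, (C.1) and Lemma C.1 show that both outer terms differ from $p$ by at most $Cw/(p\lambda_1)+Cm^{-2}$. This is $\lesssim\Delta/(p\lambda_1)$, as required. ∎
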